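\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,mathtools,bm}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\normF}[1]{\lVert #1 \rVert_{\mathrm F}}
\newcommand{\col}[1]{\mathrm{col}(#1)}
\newcommand{\Tp}{T_{\mathrm p}}
\newcommand{\Tf}{T_{\mathrm f}}
\newcommand{\AK}{\bm A_K}
\newcommand{\f}{\mathrm f}
\newcommand{\stend}{\hfill{\small$\square$}}
\newcommand{\pfend}{\hfill{\small$\blacksquare$}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{Near-Optimal Data-driven Predictive Control of Linear Systems in Innovation Form without Filter Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze unconstrained data-driven predictive control (DPC) with causal least-squares predictors for linear systems in innovation form with independent sub-Gaussian innovations. Such systems generally have no ARX description with independent disturbances, and the usual remedy is a past window that outlasts the memory of the Kalman filter. We show that the window can instead be chosen from the time constant $\tau$ of the optimal regulator. Let the data be one randomly excited trajectory of a non-explosive loop of order $n$, and let $\chi$ measure how weak the excitation is. With a suitable prediction horizon, a window of order $\chi n^2\tau/\eps$ and a data length cubic in the window and the signal dimension, both up to logarithms, DPC is stabilizing and within a factor $1+\eps$ of the optimal average cost with high probability. The constants are universal. No stability margin of the filter or the plant is needed, and both may have poles on the unit circle. We also prove that a window of order $n^2\tau/\eps$ is necessary in the worst case for controllers that agree with the optimal regulator on noise-free windows.
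\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Data-driven predictive control (DPC) replaces the model in a receding horizon controller by a predictor computed from recorded inputs and outputs \citep{favoreel,coulson}. In place of the state, the predictor sees a window of the last $\Tp$ samples. Without noise, a window as long as the lag of the system is sufficient \citep{willems,coulson}. With noise, both the window and the structure of the predictor matter \citep{breschi}, and causal predictors have proved favorable \citep{sader,premer}.

Recently, Teutsch and Leibold \citep{teutsch} showed that using least-squares residuals as disturbance data in the fundamental lemma produces a causal predictor, which coincides with an iterated autoregressive model with exogenous input (ARX). Their analysis assumes that the system itself is ARX, with independent disturbances and known parameter bounds. They note that this is restrictive and leave moving-average disturbances open. That case is the typical one, as measurement noise alone produces it. The predictor is then biased, and the resulting controller can be destabilizing \citep{somalwar}. One therefore needs to know which window and how much data make the controller work.

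The established answer is to wait until the Kalman filter has forgotten its initial state \citep{tsiamis19,lee,sattar}. Likewise, the finite-sample results for linear quadratic Gaussian (LQG) control that we know of depend on a decay rate of the filter, of the open-loop plant, or of both \citep{mania,lale,zheng}. They deteriorate without bound as the respective poles approach the unit circle. This already happens for a noisily measured integrator with little process noise. Results that avoid such decay rates concern prediction \citep{sharan,slip} or identification \citep{simchowitz,bakshi}, under other structural conditions, and do not bound the closed-loop cost.

In this work, we prove that the causal predictor of \citep{teutsch} needs no forgetting for near-optimal unconstrained control of systems with independent innovations. The relevant time scale is the time constant $\tau$ of the optimal \emph{regulator}, which is unrelated to the filter gain. Our main result (Thm.~\ref{thm:main}) gives stability and $(1+\eps)$-optimality from a single trajectory of a non-explosive loop. The window and the data length are polynomial in the dimensions, $\tau$, $1/\eps$, an excitation ratio $\chi$, and the sub-Gaussian constant. One further constant of the regulator enters through its logarithm, and nothing else about the system enters. We also determine the worst-case price of a finite window for controllers that are optimal on noise-free windows: for order $n_x\ge2$, $\tau\ge 2n_x$, and long windows, the relative excess cost is of order $n_x^2\tau/\Tp$ (Thm.~\ref{thm:window}).

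Several tools are borrowed. Removing the initial state by an annihilating polynomial is familiar from identification \citep{simchowitz}. Annihilators of small norm go back to Hal\'asz, and products of them were used for exponential sums by K\'os and Denisov; see \citep{erdelyi}. The statistical analysis uses the self-normalized inequality of \citep{abbasi}. Together, these tools control a mean-square prediction error under the experiment. This alone does not give stability: an error of squared size $n_x^2/\Tp$ spread over $\Tp$ lags may have a gain of order $n_x$. Our main observation is that least squares confines the input-dependent part of the bias to the state at the far end of the window, where the optimal regulator gives it an effective length of order $\tau$ instead of $\Tp$.

\textit{Organization:}~Section~\ref{sec:setup} specifies the system class and the experiment. Section~\ref{sec:method} develops the two theorems. Section~\ref{sec:eval} works out an example, Section~\ref{sec:discuss} discusses scope and limitations, and Section~\ref{sec:conclusion} concludes. Longer proofs are in the appendices.

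\textit{Notation:}~Vectors are stacked by $\col{\cdot}$. We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\normF{\cdot}$ for the Frobenius norm, and $\norm{\bm x}_{\bm P}^2=\bm x^\top\bm P\bm x$. For a sequence of matrices, $\norm{\bm f}_2^2=\sum_k\normF{\bm f_k}^2$. A square matrix is \emph{non-explosive} if its eigenvalues lie in the closed unit disc; arbitrary Jordan blocks are allowed. The relation $a\lesssim b$ means $a\le cb$ for a universal constant $c$.

\section{Problem Setup}\label{sec:setup}
This section describes the system, the benchmark, and the available data.

We consider an unknown system in innovation form,
\begin{equation}\label{eq:sys}
\bm x_{k+1}=\bm A\bm x_k+\bm B\bm u_k+\bm L\bm e_k,\qquad
\bm y_k=\bm C\bm x_k+\bm D\bm u_k+\bm F\bm e_k,
\end{equation}
with $\bm x_k\in\mathbb R^{n_x}$, $\bm u_k\in\mathbb R^{n_u}$, and $\bm y_k,\bm e_k\in\mathbb R^{n_y}$. The controller has access to the extended state
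$\bm\xi_k\coloneqq\col{\bm u_{k-\Tp},\dots,\bm u_{k-1},\bm y_{k-\Tp},\dots,\bm y_{k-1}}$.

\begin{assumption}\label{asm:sys}
The pair $(\bm A,\bm B)$ is stabilizable, $(\bm A,\bm C)$ is observable, $\bm F$ is invertible, and the filter matrix $\bm A_e\coloneqq\bm A-\bm L\bm F^{-1}\bm C$ is non-explosive.\stend
\end{assumption}
\begin{assumption}\label{asm:noise}
The innovations $\bm e_k$ are independent and identically distributed (iid) with zero mean and identity covariance. Moreover, $\mathrm E[\exp(\bm\lambda^\top\bm e_k)]\le\exp(\sigma^2\norm{\bm\lambda}^2/2)$ for all $\bm\lambda$ and some $\sigma\ge1$.\stend
\end{assumption}
\begin{remark}
A system with Gaussian process and measurement noise takes the form \eqref{eq:sys} through its steady-state Kalman filter, provided the innovation covariance is nonsingular. The class also contains ARX dynamics driven by a moving average of iid sub-Gaussian vectors, if the inverse of the moving-average filter is non-explosive.\stend
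\end{remark}

For weights $\bm Q,\bm R\succ\bm0$, let $n_z\coloneqq n_u+n_y$ and
\[
\bm z_k\coloneqq\col{\bm Q^{1/2}\bm y_k,\bm R^{1/2}\bm u_k}=\bm C_z\bm x_k+\bm D_z\bm u_k+\bm F_z\bm e_k .
\]
The cost of a stabilizing feedback $\bm u_k=\hat{\bm K}\bm\xi_k$ is $J(\hat{\bm K})\coloneqq\lim_{k\to\infty}\mathrm E[\norm{\bm z_k}^2]$. Let $\bm P\succ\bm0$ be the stabilizing solution of the regulator Riccati equation and $\bm K$ the optimal state feedback. Define $\AK\coloneqq\bm A+\bm B\bm K$, $\bm C_K\coloneqq\bm C_z+\bm D_z\bm K$, $\bm S\coloneqq\bm D_z^\top\bm D_z+\bm B^\top\bm P\bm B$, and the input deviation
\[
\bm\nu_k\coloneqq\bm S^{1/2}(\bm u_k-\bm K\bm x_k).
\]
Completing the square gives
\begin{equation}\label{eq:iso}
\norm{\bm x_{k+1}}_{\bm P}^2+\norm{\bm z_k}^2=\norm{\bm x_k}_{\bm P}^2+\norm{\bm\nu_k}^2\qquad\text{if }\bm e_k=\bm0 .
\end{equation}
With noise, \eqref{eq:iso} holds in expectation after adding
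\[
J^*\coloneqq\normF{\bm F_z}^2+\normF{\bm P^{1/2}\bm L}^2>0
\]
to the right-hand side. Hence, no controller that uses past outputs and keeps the state mean-square bounded has an average cost below $J^*$, even if it knows the system and $\bm x_k$. In the Gaussian case, $J^*$ is the LQG cost.

\begin{definition}\label{def:tau}
With the eigenvalues $\mu_i$ of $\AK$, the \emph{regulator time constant} is
\[
\tau\coloneqq\sum_{i=1}^{n_x}\frac{1+|\mu_i|}{1-|\mu_i|}\ \ge n_x .
\]
Further, $\beta\ge1$ is the smallest number such that $\norm{\bm x_t}_{\bm P}^2\le\beta\sum_{k<t}\norm{\bm z_k}^2$ for all $t$ and all noise-free trajectories with $\bm x_0=\bm0$.\stend
\end{definition}
Observability makes $\beta$ finite. Neither constant depends on $\bm L$, $\bm F$, or the state coordinates.

The data may be recorded in open or closed loop. For some $0\le\ell\le n_x$, let $\bm\xi^0_k$ collect the last $\ell$ inputs and outputs, and consider
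\begin{equation}\label{eq:exp}
\bm u_k=\bm K_0\bm\xi_k^0+\bm\Sigma_v^{1/2}\bm v_k,\qquad\bm\Sigma_v\succ\bm0 .
\end{equation}
Outside the experiment, we read \eqref{eq:exp} as the definition of $\bm v_k$. Then, for suitable matrices $\bm A_0,\bm B_0,\bm G_i$, \emph{every} trajectory of \eqref{eq:sys} satisfies
\begin{equation}\label{eq:loop}
\bm s_{k+1}=\bm A_0\bm s_k+\bm B_0\bm\omega_k,\qquad\bm v_k=\sum_{i=0}^{\ell}\bm G_i\bm z_{k-i},
\end{equation}
where $\bm s_k\coloneqq\col{\bm x_k,\bm\xi_k^0}\in\mathbb R^n$, $n\coloneqq n_x+\ell n_z$, and $\bm\omega_k\coloneqq\col{\bm v_k,\bm e_k}$.

\begin{assumption}\label{asm:data}
The matrix $\bm A_0$ is non-explosive. Inputs and outputs are recorded under \eqref{eq:exp} for $0\le k<2\Tp+T$, from an arbitrary unknown deterministic $\bm s_0$. The $\bm v_k$ are independent of the innovations and satisfy the conditions of Asm.~\ref{asm:noise}.\stend
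\end{assumption}
We measure the strength of the excitation by the ratio
\[
\chi\coloneqq1+g^2\tau J^*,\qquad g\coloneqq\textstyle\sum_i\norm{\bm G_i}.
\]
\begin{remark}
For a non-explosive plant, one may take $\ell=0$. Then $n=n_x$ and $\chi=1+\tau J^*/\lambda_{\min}(\bm R\bm\Sigma_v)$. An explosive plant requires a suitable $\bm K_0$, but no stability margin is assumed for it.\stend
\end{remark}

\section{Method}\label{sec:method}
We first show that every system in our class has an ARX description whose disturbance is close to the innovation (Lem.~\ref{lem:arx}). Next, we relate prediction errors to closed-loop cost and determine the price of a finite window (Thm.~\ref{thm:window}). We then analyze the least-squares predictor (Lem.~\ref{lem:ls}) and state the guarantee for the DPC scheme (Thm.~\ref{thm:main}). Asm.~\ref{asm:sys} and~\ref{asm:noise} hold throughout.

\subsection{ARX Descriptions without Forgetting}
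Truncating the Kalman predictor leaves an error proportional to $\bm A_e^{\Tp}$. The following description annihilates the initial state instead.
\begin{lemma}\label{lem:arx}
Let $n_x^2\le p\le\Tp$. There exist a matrix $\bm\Theta^\circ$ and real numbers $q_j$ with $\sum_{j=1}^pq_j^2\le15n_x^2/p$ such that every trajectory of \eqref{eq:sys} satisfies
\begin{equation}\label{eq:arx}
\bm y_k=\bm\Theta^\circ\col{\bm\xi_k,\bm u_k}+\bm F\Big(\bm e_k+\sum_{j=1}^pq_j\bm e_{k-j}\Big).
\end{equation}
\stend
\end{lemma}
\begin{proof}See \ref{app:lemmas}.\pfend\end{proof}

\subsection{The Price of a Finite Window}
Let $m\coloneqq\lfloor5\tau\rfloor$ and $\gamma\coloneqq\sqrt{\tau J^*}$. We call a matrix sequence $(\bm f_k)_{k\ge0}$ a \emph{regulator response} if there are $\bm M_1,\bm M_2$ with $\bm f_k=\bm M_1\AK^{k-n_x-1}\bm M_2$ for all $k>n_x$. The energy of such a sequence halves every $m$ steps, however non-normal $\AK$ is.
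\begin{lemma}\label{lem:decay}
Every regulator response satisfies
\[
\sum_{k\ge im}\normF{\bm f_k}^2\le2^{-i}\norm{\bm f}_2^2\quad(i=0,1,\dots),\qquad\sum_{k\ge0}\normF{\bm f_k}\le8\sqrt\tau\,\norm{\bm f}_2 .
\]
Moreover, $\norm{\AK^k\bm x}_{\bm P}^2\le2^{1-k/m}\norm{\bm x}_{\bm P}^2$ for all $\bm x$ and $k\ge0$.\stend
\end{lemma}
\begin{proof}See \ref{app:lemmas}.\pfend\end{proof}

Regard \eqref{eq:sys} as a system with inputs $\bm\nu$ and $\bm e$, so that its state matrix is $\AK$. Let $\bm N_j$ and $\bm Z_j$ be its impulse responses from $\bm\nu$ and $\bm e$ to $\bm z$, respectively. By \eqref{eq:iso}, convolution with $\bm N$ is an isometry and $\norm{\bm Z}_2^2=J^*$. Hence, $\sum_j\normF{\bm Z_j}\le8\gamma$. The matrices
\[
\bm\Gamma_l\coloneqq\sum_{i\ge0}\bm N_{l+i}^\top\bm Z_i,\qquad l\ge0,
\]
are the normalized feedforward gains of classical preview control.
\begin{lemma}\label{lem:preview}
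The sequence $(\bm\Gamma_l^\top)$ is a regulator response with $\norm{\bm\Gamma}_2^2\le J^*$. For all $t\ge1$, every trajectory of \eqref{eq:sys} satisfies
\begin{equation}\label{eq:preview}
\bm\nu_k=\sum_{l<t}\bm N_l^\top\bm z_{k+l}-\sum_{l<t}\bm\Gamma_l\bm e_{k+l}+\big(\AK^{t-1}\bm B\bm S^{-1/2}\big)^\top\bm P\bm x_{k+t},
\end{equation}
and the last term has norm at most $2^{1-t/(2m)}\norm{\bm x_{k+t}}_{\bm P}$.\stend
\end{lemma}
\begin{proof}See \ref{app:lemmas}.\pfend\end{proof}

An ideal DPC scheme, with infinite horizon and a predictor that is exact on noise-free trajectories, returns the optimal input on every noise-free window. This motivates the following class, known from unbiased finite-memory control \citep{kwon}.
\begin{definition}
A gain $\hat{\bm K}$ is \emph{certainty-equivalent} if $\hat{\bm K}\bm\xi_k=\bm K\bm x_k$ on all trajectories with $\bm e_{k-\Tp}=\dots=\bm e_{k-1}=\bm0$.\stend
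\end{definition}
\begin{theorem}\label{thm:window}
Every certainty-equivalent gain is stabilizing, and the following holds:
\begin{itemize}
\item[(a)] There is a universal constant $c$ such that, for every system, all weights, and all $\Tp\ge cn_x^2\tau$, some certainty-equivalent gain satisfies
$J(\hat{\bm K})\le(1+cn_x^2\tau/\Tp)J^*$.
\item[(b)] For all $n_x\ge2$ and $\bar\tau\ge2n_x$, there are a non-explosive single-input single-output system of order $n_x$ and weights with $\tau\le\bar\tau$ such that, for all $\Tp\ge n_x$, every certainty-equivalent gain satisfies
$J(\hat{\bm K})\ge(1+n_x^2\bar\tau/(8\Tp))J^*$.\stend
\end{itemize}
\end{theorem}
\begin{proof}See \ref{app:window}.\pfend\end{proof}
The gain in (a) is constructed from the true system. We now turn to predictors computed from data.

\subsection{Causal Predictors \& Prediction Error Analysis}
Let $\hat{\bm\Theta}$ be any minimizer of
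\begin{equation}\label{eq:ls}
\sum_{k=2\Tp}^{2\Tp+T-1}\norm{\bm y_k-\bm\Theta\,\col{\bm\xi_k,\bm u_k}}^2 .
\end{equation}
Iterating this model gives a causal multi-step predictor. Under the rank conditions stated there, it is the predictor built from consistent disturbance data in \citep[Prop.~2]{teutsch}. We describe its error by the normalized difference from the Kalman prediction,
\[
\bm\eta_k\coloneqq\bm F^{-1}\big(\hat{\bm\Theta}\,\col{\bm\xi_k,\bm u_k}-\bm C\bm x_k-\bm D\bm u_k\big),
\]
so that the residual is $\bm F(\bm e_k-\bm\eta_k)$. Set $p\coloneqq\Tp-\ell$ and $\delta\coloneqq n^2/\Tp$. The oldest $\ell$ samples in $\bm\xi_k$ are part of $\bm s_{k-p}$. Solving \eqref{eq:loop} forward from time $k-p$ therefore defines data-dependent matrices such that, on every trajectory,
\begin{equation}\label{eq:eta}
\bm\eta_k=\bm W^s\bm s_{k-p}+\sum_{j=1}^p\bm W^e_j\bm e_{k-j}+\sum_{j=0}^p\bm W_j^v\bm v_{k-j}.
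\end{equation}
\begin{lemma}\label{lem:ls}
Let Asm.~\ref{asm:data} hold, $\rho\in(0,1/2]$, $\Tp\ge10n^2$, and $T\ge c\,\sigma^4(n_z\Tp)^3\ln(T/\rho)$ for a sufficiently large universal $c$. With probability at least $1-\rho$, all unit vectors $\bm\varphi\in\mathbb R^{n_y}$ satisfy
\begin{align}
\sum_{j=1}^p\norm{\bm\varphi^\top\bm W_j^e}^2+\sum_{j=0}^{\Tp-1}\norm{\bm\varphi^\top\bm W^s\bm A_0^j\bm B_0}^2&\lesssim\delta,\label{eq:ls1}\\
\sum_{j=0}^p\norm{\bm W_j^v}&\lesssim\sqrt{\delta/n_z}.\label{eq:ls2}
\end{align}
\stend
\end{lemma}
\begin{proof}See \ref{app:ls}.\pfend\end{proof}
Note that \eqref{eq:ls2} bounds a sum of norms, and hence a gain, whereas \eqref{eq:ls1} only bounds a sum of squares. The lemma does not assert that $\hat{\bm\Theta}$ is close to any particular model.

\subsection{DPC Scheme}
At each time $k$, the controller solves the optimal control problem (OCP)
\begin{subequations}\label{eq:ocp}
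\begin{align}
&\underset{\bm u_{0|k},\dots,\bm u_{\Tf-1|k}}{\mathrm{minimize}}\ \sum_{l=0}^{\Tf-1}\big(\norm{\bm y_{l|k}}_{\bm Q}^2+\norm{\bm u_{l|k}}_{\bm R}^2\big)\\
&\ \mathrm{s.t.}\quad\bm\xi_{0|k}=\bm\xi_k,\qquad\bm y_{l|k}=\hat{\bm\Theta}\,\col{\bm\xi_{l|k},\bm u_{l|k}},\quad0\le l<\Tf,\label{eq:ocpdyn}
\end{align}
\end{subequations}
where $\bm\xi_{l+1|k}$ is obtained by shifting $(\bm u_{l|k},\bm y_{l|k})$ into $\bm\xi_{l|k}$. It then applies the first input. Since \eqref{eq:ocp} is a strictly convex quadratic problem, this defines a linear law $\bm u_k=\hat{\bm K}\bm\xi_k$. Our main result is as follows.

\begin{theorem}\label{thm:main}
There is a universal constant $c_0$ with the following property. Let Asm.~\ref{asm:sys}--\ref{asm:data} hold, $\eps\in(0,1]$, $\rho\in(0,1/2]$, and
\begin{subequations}\label{eq:cond}
\begin{align}
\Tf&\ge c_0\,\tau\ln(\beta n_z\tau/\eps),\label{eq:condf}\\
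\Tp&\ge c_0\,\chi\,n^2\,(\Tf+\tau/\eps),\label{eq:condp}\\
T&\ge c_0\,\sigma^4(n_z\Tp)^3\ln(T/\rho).\label{eq:condT}
\end{align}
\end{subequations}
Then, with probability at least $1-\rho$ over the data, the controller defined by \eqref{eq:ls} and \eqref{eq:ocp} stabilizes system \eqref{eq:sys}, and $J(\hat{\bm K})\le(1+\eps)J^*$.\stend
\end{theorem}
\begin{proof}See \ref{app:main}.\pfend\end{proof}

With the shortest admissible horizon, the required window is of order
\[
\chi n^2\tau\big(1/\eps+\ln(\beta n_z\tau)\big).
\]
For open-loop data, $\chi\le2$, and small $\eps$, this is the order that Thm.~\ref{thm:window}(b) requires of certainty-equivalent gains designed from the true system. The guarantee also carries over to the sub-Gaussian tightening of chance constraints.

\begin{corollary}\label{cor:chance}
Fix data for which the conclusion of Thm.~\ref{thm:main} holds, and run the controller from a deterministic initial condition. For $\bm h\in\mathbb R^{n_z}$, let $\varsigma^2$ be the stationary variance of $\bm h^\top\bm z_k$ under $\bm u_k=\bm K\bm x_k$. Then, for all $k\ge0$ and $\alpha\in(0,1)$,
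\[
\mathrm{Pr}\Big[\bm h^\top(\bm z_k-\mathrm E[\bm z_k])\le\sigma\sqrt{2\ln(1/\alpha)}\,\big(\varsigma+\norm{\bm h}\sqrt{\eps J^*}\big)\Big]\ge1-\alpha .
\]
\stend
\end{corollary}
\begin{proof}
The closed-loop impulse response from $\bm e$ to $\bm z$ is $\hat{\bm Z}=\bm Z+\bm N*\bm\nu$, where $\bm\nu$ is the impulse response of the input deviation. By \eqref{eq:iso}, $\norm{\hat{\bm Z}-\bm Z}_2^2=\norm{\bm\nu}_2^2=J(\hat{\bm K})-J^*$. Hence, $\norm{\bm h^\top\hat{\bm Z}}_2\le\varsigma+\norm{\bm h}\sqrt{\eps J^*}$, and the Chernoff bound applies.\pfend
\end{proof}

\section{Evaluation}\label{sec:eval}
We illustrate the two time scales by closed-form calculations for
\[
x_{k+1}=x_k+bu_k+(1-\lambda)e_k,\qquad y_k=x_k+e_k,
\]
with $Q=R=1$, $0<|b|\le1$, and filter pole $\lambda\in(0,1]$. Here, $\tau=\sqrt{1+4/b^2}$, $P=(1+\tau)/2$, $SK^2=1$, and $J^*=1+(1-\lambda)^2P$.

\textit{A slow filter is harmless.} By the characterization at the beginning of \ref{app:window}, a certainty-equivalent gain has excess cost $\sum_jw_j^2$, where $|\sum_{j=1}^{\Tp}w_j\lambda^{-j}|=1$. The smallest excess cost is thus $(\sum_{j=1}^{\Tp}\lambda^{-2j})^{-1}\le1/\Tp$. Tab.~\ref{tab:window} compares the resulting window with the one suggested by forgetting.

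\begin{table}[ht]
\centering
\caption{Smallest window $\Tp$ that meets each criterion}\label{tab:window}
\begin{tabular}{lrrrr}\hline
Filter pole $\lambda$ & $0.9$ & $0.99$ & $0.999$ & $1$\\\hline
Forgetting, $\lambda^{2\Tp}\le0.01$ & $22$ & $230$ & $2302$ & none\\
Best excess cost at most $0.01$ & $15$ & $55$ & $92$ & $100$\\\hline
\end{tabular}
\end{table}

\textit{A slow regulator requires more data.} Take $\lambda=1$, $x_0=0$, Gaussian signals, and open-loop data with $\Sigma_v=\tau$. Then $\chi=2$. Also $\beta\le4$, because $x_t^2\le2|b|\sum_{k<t}(x_k^2+u_k^2)$ and $P\le2/|b|$. The laws of $t$ samples under $b$ and $-b$ have Kullback--Leibler divergence $2\sum_{k<t}\mathrm E[x_k^2]\le5t^2/\tau$. For $t\le\sqrt\tau/10$, Pinsker's inequality bounds their total variation distance by $0.16$. No linear time-invariant controller stabilizes both systems, since the two monic closed-loop characteristic polynomials take opposite values at $1$. Thus, every method that returns such a controller fails with probability above $0.4$ for one of the systems. The dependence of the data length on $\tau$ therefore cannot be removed.

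\section{Discussion}\label{sec:discuss}
Thm.~\ref{thm:main} shows that, for unconstrained control, the ARX form in \citep{teutsch} may be treated as a choice of predictor and need not be a property of the system. The scheme computes no state-space realization and uses no parameter set. Upper bounds on $n$, $\tau$, $\chi$, $\beta$, and $\sigma$ are needed only to select $\Tf$, $\Tp$, and $T$. These constants can be large, so the result is consistent with the known hardness of learning to control general linear systems \citep{tsiamis22}. For a fixed system whose filter forgets quickly, analyses based on forgetting give shorter windows and faster rates. The benefit of \eqref{eq:cond} is that it holds uniformly over all filter dynamics.

The lower bound in Thm.~\ref{thm:window}(b) concerns certainty-equivalent gains. It does not extend to arbitrary feedback on the window, since past inputs can store the state of a dynamic controller. It is also not a lower bound for the finite-data controller. We do not claim that the factor $\chi$ in \eqref{eq:condp} or the exponent $3$ in \eqref{eq:condT} is optimal, and we have not computed $c_0$.

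Lastly, two restrictions remain. First, non-Gaussian process and measurement noise generally produce innovations that are uncorrelated but dependent, which Asm.~\ref{asm:noise} excludes. Second, the OCP \eqref{eq:ocp} has no inequality constraints. Cor.~\ref{cor:chance} bounds the tightening that the learned feedback needs against noise, but we do not prove recursive feasibility of a constrained scheme.

\section{Conclusion}\label{sec:conclusion}
We have shown that unconstrained DPC with a causal least-squares predictor learns a near-optimal controller for linear systems with iid sub-Gaussian innovations from one trajectory of a non-explosive loop. Neither the Kalman filter nor the plant has to forget its initial state. A sufficient window follows from the order, the excitation, and the time constant of the optimal regulator, up to a logarithmic term. For strong open-loop excitation and small tolerances, its order matches a worst-case lower bound for certainty-equivalent gains.

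\appendix
\section{Proofs of Lemmas~\ref{lem:arx}--\ref{lem:preview}}\label{app:lemmas}

\textit{Lemma~\ref{lem:arx}.} Let $M\coloneqq\lfloor p/n_x\rfloor\ge1$. By \citep{lsv} (see also \citep[Sec.~1]{erdelyi}), there is a polynomial $H$ of degree at most $M$ with $H(0)=1$, $H(1)=0$, and
\[
\max_{|\zeta|\le1}|H(\zeta)|=\Big(\cos\frac{\pi}{2M+2}\Big)^{-(M+1)}\le4^{1/(M+1)} .
\]
The inequality holds because $-\ln(\cos t)/t^2$ increases on $(0,\pi/4]$. With the eigenvalues $\lambda_i$ of $\bm A_e$, define $\sum_{j=0}^pq_j\zeta^j\coloneqq\prod_{i=1}^{n_x}H(\lambda_i\zeta)$. Then $q_0=1$, and Parseval's identity and convexity give
\[
\textstyle\sum_{j=0}^p|q_j|^2\le16^{n_x^2/p}\le1+15n_x^2/p .
\]
The polynomial $\zeta^MH(\lambda_i/\zeta)$ vanishes at $\lambda_i$, also if $\lambda_i=0$. By the Cayley--Hamilton theorem, $\sum_jq_j\bm A_e^{p-j}=\bm0$. Replacing the $q_j$ by their real parts preserves these properties.

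Now, $\bm e$ is the output of the inverse system
\[
\bm x_{k+1}=\bm A_e\bm x_k+\bm B\bm u_k+\bm L\bm F^{-1}(\bm y_k-\bm D\bm u_k),\qquad\bm F\bm e_k=\bm y_k-\bm D\bm u_k-\bm C\bm x_k .
\]
Solving it from time $k-p$, the state $\bm x_{k-p}$ cancels in $\bm F\sum_{j=0}^pq_j\bm e_{k-j}$. What remains is $\bm y_k$ minus a linear function of $(\bm\xi_k,\bm u_k)$.

\textit{Lemma~\ref{lem:decay}.} Let $(a_j)_{j\ge0}$ be an entry of $(\bm M_1\AK^j\bm M_2)_{j\ge0}$. Its generating function $a(\zeta)$ is a polynomial of degree less than $n_x$ divided by $\prod_i(1-\mu_i\zeta)$. With the all-pass function $b(\zeta)\coloneqq\prod_i(\zeta-\bar\mu_i)/(1-\mu_i\zeta)$, the function $\tilde a\coloneqq b\bar a$ on the unit circle extends analytically to the disc. Let a prime denote the derivative with respect to the angle. Then
\[
\mathrm{Im}(\bar aa')+\mathrm{Im}(\bar{\tilde a}\tilde a')=|a|^2(\arg b)'=|a|^2\sum_i\frac{1-|\mu_i|^2}{|1-\mu_i\zeta|^2}\le\tau|a|^2 .
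\]
Integration yields $\sum_jj|a_j|^2+\sum_jj|\tilde a_j|^2\le\tau\sum_j|a_j|^2$, and both sums on the left are nonnegative. Thus, the indices $j\ge2\tau$ carry at most half of the energy of $a$. Since $m\ge n_x+1+2\tau$, the first claim follows for $i=1$. Left shifts of regulator responses are regulator responses, so it follows for all $i$.

The Cauchy--Schwarz inequality on blocks of length $m$ gives the second claim, as $\sqrt m/(1-2^{-1/2})\le8\sqrt\tau$. For the third, take $\bm f_k=\bm C_K\AK^k\bm x$, whose energy from index $k$ on is $\norm{\AK^k\bm x}_{\bm P}^2$.

\textit{Lemma~\ref{lem:preview}.} From $\bm P=\sum_j(\bm C_K\AK^j)^\top\bm C_K\AK^j$, we obtain
\[
\bm\Gamma_l^\top=(\bm F_z^\top\bm C_K+\bm L^\top\bm P\AK)\AK^{l-1}\bm B\bm S^{-1/2},\qquad l\ge1 .
\]
The time shifts of the columns of $\bm N$ are orthonormal, so Bessel's inequality gives $\norm{\bm\Gamma}_2\le\norm{\bm Z}_2$.

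For $\bm e=\bm0$, the map from $(\bm P^{1/2}\bm x_k,\bm\nu_k,\dots,\bm\nu_{k+t-1})$ to $(\bm z_k,\dots,\bm z_{k+t-1},\bm P^{1/2}\bm x_{k+t})$ is an isometry by \eqref{eq:iso}. For a general trajectory, multiply the latter vector by the transpose of the block column belonging to $\bm\nu_k$. The noise-free part contributes $\bm\nu_k$. The response to $\bm e_{k+l}$ contributes $\bm\Gamma_l\bm e_{k+l}$, because the $\bm P$-inner product of the terminal states equals the tail of the series defining $\bm\Gamma_l$. This is \eqref{eq:preview}. The last claim follows from Lem.~\ref{lem:decay} and $\norm{\bm P^{1/2}\bm B\bm S^{-1/2}}\le1$.

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}
Let $\hat{\bm K}$ be certainty-equivalent. Without noise, it applies $\bm K\bm x_k$ after $\Tp$ steps, so it is stabilizing. By linearity, there are matrices $\bm w_j$ with
\[
\bm S^{1/2}(\hat{\bm K}\bm\xi_k-\bm K\bm x_k)=\sum_{j=1}^{\Tp}\bm w_j\bm e_{k-j},\qquad\text{and so}\qquad J(\hat{\bm K})=J^*+\norm{\bm w}_2^2 .
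\]
A sequence $\bm w$ arises in this way if and only if $\bm S^{1/2}\bm K\bm x_k+\sum_j\bm w_j\bm e_{k-j}$ vanishes on all trajectories with $\bm\xi_k=\bm0$. Continue such a trajectory with $\bm u=\bm0$ and $\bm y=\bm0$. Then $\bm x_{i+1}=\bm A_e\bm x_i$ and $\bm e_i=-\bm F^{-1}\bm C\bm x_i$, so both grow at most polynomially. Letting $t\to\infty$ in \eqref{eq:preview}, the condition becomes
\begin{equation}\label{eq:unbiased}
\sum_{j=1}^{\Tp}\bm w_j\bm e_{k-j}=-\sum_{l\ge0}\bm\Gamma_l\bm e_{k+l}\qquad\text{on all trajectories with }\bm u=\bm0,\ \bm y=\bm0 .
\end{equation}

\textit{Part (a).} Apply Lem.~\ref{lem:arx} with $p=\Tp$, and let $\delta'\coloneqq15n_x^2/\Tp$. The trajectories in \eqref{eq:unbiased} obey $\bm e_i=-\sum_{j\ge1}q_j\bm e_{i-j}$. Iterating gives $\bm e_{k+l}=\sum_{j=1}^{\Tp}a^{(l)}_j\bm e_{k-j}$ with scalar weights. When an arbitrary scalar window is continued by this recursion, the square of each new term is at most $\delta'$ times the energy of all previous terms. Hence, $\norm{a^{(l)}}_2^2\le\delta'(1+\delta')^l$.

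For large $c$, we have $(1+\delta')^m\le\sqrt2$. The choice $\bm w_j=-\sum_l\bm\Gamma_la_j^{(l)}$ satisfies \eqref{eq:unbiased}, and Lem.~\ref{lem:decay} and~\ref{lem:preview} give
\[
\norm{\bm w}_2\le\sum_l\normF{\bm\Gamma_l}\norm{a^{(l)}}_2\le\sqrt{\delta'mJ^*}\sum_{i\ge0}2^{-i/2}2^{(i+1)/4}\lesssim\sqrt{n_x^2\tau J^*/\Tp}.
\]

\textit{Part (b).} Choose $a\in(0,1)$ with $(1+a)/(1-a)=\bar\tau/2$. With $\zeta$ acting as the unit delay, consider the observer canonical form of
\begin{equation}\label{eq:hard}
(1-\zeta)^{n_x}y=(\zeta-a)u+(1-\zeta)^{n_x-1}e,
\end{equation}
and let $Q=1$. This realization is controllable, and $\bm A_e$ has the eigenvalue $1$ with multiplicity $n_x-1$ and the eigenvalue $0$. Thus, Asm.~\ref{asm:sys} holds. On the unit circle, the regulator satisfies the spectral factorization
\[
S\,|\det(\bm I-\zeta\AK)|^2=|\zeta-a|^2+R\,|1-\zeta|^{2n_x}.
\]
As $R\to0$, the right-hand side tends to the strictly positive function $|1-a\zeta|^2$. Therefore, $S\to1$ and $\det(\bm I-\zeta\AK)\to1-a\zeta$, so $\tau\to\bar\tau/2+n_x-1<\bar\tau$. By controllability, $\bm K$ converges too. Hence, $\bm N_j$, $\bm Z_j$, and $\Gamma_j$ converge under a common geometric bound.

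In the limit, the input components of $\bm N$ and $\bm Z$ vanish, and the output component of $\bm N$ is the all-pass function $(\zeta-a)/(1-a\zeta)$. The input responds to $e$ with a delay, so \eqref{eq:hard} shows that the output component of $\bm Z$ satisfies $Z(0)=1$ and $Z(a)=1/(1-a)$. With $N_0=-a$ and $N_j=(1-a^2)a^{j-1}$, the limiting gains are
\[
\Gamma_0=1,\qquad\Gamma_l=(1+a)a^{l-1}\quad(l\ge1).
\]
The shifts of a scalar all-pass response form an orthonormal basis of the square-summable two-sided sequences. By \eqref{eq:iso}, $Z$ is orthogonal to the delayed ones. Thus, in the limit, $J^*=\sum_l\Gamma_l^2=2/(1-a)=\sum_l\Gamma_l$.

Let $\phi_i$ be the orthonormal polynomials on $\{-\Tp,\dots,-1\}$. The formulas for discrete Chebyshev polynomials \citep[Sec.~2.8]{szego} give
\[
\phi_i(0)^2=\frac{2i+1}{\Tp}\prod_{j=1}^i\frac{\Tp+j}{\Tp-j},\qquad\text{so}\qquad\kappa\coloneqq\sum_{i=0}^{n_x-2}\phi_i(0)^2\ge\frac{(n_x-1)^2}{\Tp}\ge\frac{n_x^2}{4\Tp}.
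\]
Define $f\coloneqq\kappa^{-1}\sum_{i=0}^{n_x-2}\phi_i(0)\phi_i$. Then $\sum_{j=1}^{\Tp}f(-j)^2=1/\kappa$. The zeros of each $\phi_i$ lie in $[-\Tp,-1]$, so $1\le f(l)\le(1+l)^{n_x}$ for $l\ge0$.

By \eqref{eq:hard}, $e_{k+l}=f(l)$ is compatible with $u=y=0$. Hence, \eqref{eq:unbiased} and the Cauchy--Schwarz inequality yield $\norm{w}_2^2\ge\kappa(\sum_l\Gamma_lf(l))^2$. As $R\to0$, the ratio $(\sum_l\Gamma_lf(l))^2/J^*$ converges, uniformly in $\Tp$, to a number that is at least $2/(1-a)=1+\bar\tau/2$. A sufficiently small $R>0$ therefore gives $\tau\le\bar\tau$ and $\norm w_2^2\ge\kappa\bar\tau J^*/2$ for all $\Tp\ge n_x$.

\section{Proof of Lemma~\ref{lem:ls}}\label{app:ls}
Let $h\coloneqq2\Tp$. For scalar data sequences, write $\langle f,f'\rangle\coloneqq T^{-1}\sum_{k=h}^{h+T-1}f_kf_k'$ and $|f|^2\coloneqq\langle f,f\rangle$. Let $\omega^1,\dots,\omega^D$ be the coordinates of the lagged sequences $\bm\omega_{k-j}$, $0\le j\le h$. Then $D=(h+1)n_z\ge\max\{36,n^2\}$. Set $\theta\coloneqq D^{-3/2}$, so that $T\theta^2$ is at least a large multiple of $\sigma^4\ln(T/\rho)$.

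\textit{Step 1: near-orthogonality.} We claim that, with probability at least $1-\rho$,
\begin{align}
|\langle\omega^i,\omega^{i'}\rangle-1_{i=i'}|&\le\theta,\label{eq:E1}\\
|\langle\bm a^\top\bm s_{\cdot-h},\omega^i\rangle|&\le n\theta\,\Xi_0\label{eq:E2}
\end{align}
for all $i,i'$ and all $\bm a_0\in\mathbb R^n$, where
\[
\bm a^\top\coloneqq\bm a_0^\top\bm A_0^{h-p},\qquad\Xi_0^2\coloneqq|\bm a^\top\bm s_{\cdot-h}|^2+\sum_{j<n}\norm{\bm a_0^\top\bm A_0^j\bm B_0}^2 .
\]
The summands in \eqref{eq:E1} have mean $1_{i=i'}$ and sub-exponential norm $\lesssim\sigma^2$. Their dependency graph is a union of paths, so they split into two groups of independent terms. By Bernstein's inequality \citep[Thm.~2.8.1]{vershynin}, each pair $(i,i')$ fails with probability at most $4\exp(-c'T\theta^2/\sigma^4)$, with $c'>0$ universal. As $D^2\le T$, \eqref{eq:E1} holds with probability at least $1-\rho/2$.

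For \eqref{eq:E2}, let $\bm V\coloneqq\sum_{t<T}\bm s_t\bm s_t^\top$ and $\bar{\bm V}\coloneqq\mathrm E[\bm V]$. The $i$-th divided differences of $\zeta^t$ on the unit disc are bounded by $\binom ti$. Newton interpolation at the eigenvalues of $\bm A_0$ thus expresses each $\bm A_0^t$, $t\le2T$, as a combination of $\bm I,\dots,\bm A_0^{n-1}$ whose coefficients have absolute sum at most
\[
\textstyle\sum_{i<n}2^i\binom ti\le M\coloneqq(5T)^n .
\]
Consequently, $\norm{\bm a^\top\bm A_0^t\bm B_0}\le M\Xi_0$ for $t<T$. On the event \eqref{eq:E1}, $\sum_{t<T}\norm{\bm\omega_t}^2\le2n_zT$. Subtracting the forced response from $\bm a^\top\bm s_t$ then gives
\[
|\bm a^\top\bm A_0^t\bm s_0|\le\big(\sqrt T+nM\sqrt{2n_zT}\big)\Xi_0\qquad(t<n),
\]
and $M$ times this bound holds for all $t<T$. Since
\[
\bm a^\top\bar{\bm V}\bm a=\sum_{t<T}\Big((\bm a^\top\bm A_0^t\bm s_0)^2+\sum_{j<t}\norm{\bm a^\top\bm A_0^j\bm B_0}^2\Big),
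\]
there is a universal $c''$ such that $\lambda\coloneqq T^{-c''n}$ satisfies $\bm a^\top(\bm V+\lambda\bar{\bm V})\bm a\le2T\Xi_0^2$ for all $\bm a_0$.

The states lie in the range of $\bar{\bm V}$ almost surely, and we restrict inverses and determinants to this range. The variable $\omega^i_{t+h}$ is a coordinate of $\bm\omega_{t'}$ for some $t'\ge t$, while $\bm s_t$ depends only on earlier noise. Thus, the self-normalized inequality \citep[Thm.~1]{abbasi} gives, with probability at least $1-\rho'$,
\[
\Big\lVert\sum_{t<T}\bm s_t\omega^i_{t+h}\Big\rVert^2_{(\bm V+\lambda\bar{\bm V})^{-1}}\le\sigma^2\ln\det(\bm I+\lambda^{-1}\bar{\bm V}^{-1}\bm V)+2\sigma^2\ln(1/\rho').
\]
By Markov's inequality, $\mathrm{tr}(\bar{\bm V}^{-1}\bm V)\le n/\rho'$ with probability at least $1-\rho'$. For $\rho'\coloneqq\rho/(4T)$, these $D+1$ events hold together with probability at least $1-\rho/2$. The right-hand side is then $\lesssim\sigma^2n^2\ln(T/\rho)$, and the Cauchy--Schwarz inequality yields \eqref{eq:E2}.

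\textit{Step 2: proof of \eqref{eq:ls1}.} The rest is deterministic. Fix a unit vector $\bm\varphi$, and set $f\coloneqq\bm\varphi^\top\bm\eta$ and $\bm a_0^\top\coloneqq\bm\varphi^\top\bm W^s$. Expanding $\bm s_{k-p}$ in \eqref{eq:eta} back to time $k-h$ gives
\[
f=\bm a^\top\bm s_{\cdot-h}+\textstyle\sum_ib_i\omega^i .
\]
The vector $\bm b$ contains all coefficients in \eqref{eq:ls1} and all $\bm\varphi^\top\bm W_j^v$, and it vanishes at the coordinates of $\bm e_k$. Let $\Xi^2\coloneqq|\bm a^\top\bm s_{\cdot-h}|^2+\norm{\bm b}^2\ge\Xi_0^2$. From \eqref{eq:E1}, \eqref{eq:E2}, and $n\le\sqrt D$, we obtain
\begin{equation}\label{eq:near}
|\langle f,\omega^i\rangle-b_i|\le2\theta\sqrt D\,\Xi,\qquad\big||f|^2-\Xi^2\big|\le3D\theta\,\Xi^2\le\Xi^2/2 .
\end{equation}
For $\bm\Theta^\circ$ from Lem.~\ref{lem:arx}, the corresponding sequence is $f_k^\circ=-\sum_{j\ge1}q_j\bm\varphi^\top\bm e_{k-j}$. It satisfies \eqref{eq:near} with its own coefficients, and $(\Xi^\circ)^2\le30\delta$ because $p\ge\Tp/2$.

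By the normal equations, $\bm\varphi^\top\bm e-f$ is orthogonal to all regressors, while $f-f^\circ$ lies in their span. Thus, $|\bm\varphi^\top\bm e-f|\le|\bm\varphi^\top\bm e-f^\circ|$, and
\[
\Xi^2/2\le|f|^2\le|f^\circ|^2+2\langle\bm\varphi^\top\bm e,f-f^\circ\rangle\le2(\Xi^\circ)^2+4\theta\sqrt{n_zD}\,(\Xi+\Xi^\circ).
\]
Since $\theta\sqrt{n_zD}\le\sqrt\delta$, it follows that $\Xi\lesssim\sqrt\delta$.

\textit{Step 3: proof of \eqref{eq:ls2}.} For $0\le j\le p$, \eqref{eq:exp} shows that $\bm v_{k-j}$ is a linear function of $(\bm\xi_k,\bm u_k)$. If $\omega^i$ is one of its coordinates, then $\langle f,\omega^i\rangle=\langle\bm\varphi^\top\bm e,\omega^i\rangle$. By \eqref{eq:E1} and \eqref{eq:near},
\[
|b_i|\le\theta\sqrt{n_z}+2\theta\sqrt D\,\Xi\lesssim\theta\sqrt{D\delta}=\sqrt\delta/D .
\]
This holds for all $\bm\varphi$, so $\norm{\bm W_j^v}\lesssim\sqrt{n_z\delta}/D$. Summing over $j$ and using $(p+1)n_z\le D$ completes the proof.

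\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We work on the event of Lem.~\ref{lem:ls}. The constants hidden in $\lesssim$ do not depend on $c_0$, which we take large. Let $\vartheta^2\coloneqq\eps/(c_0n_z\tau)$. Conditions \eqref{eq:condf} and \eqref{eq:condp} imply $\Tf\le p$, $m\le\Tp$, and
\begin{equation}\label{eq:small}
\chi\delta\Tf\le1/c_0,\qquad\chi\delta/n_z\le\vartheta^2,\qquad\beta2^{-\Tf/m}\le\vartheta^2 .
\end{equation}
By \eqref{eq:loop}, the last sum in \eqref{eq:eta} equals $\sum_{i=0}^{\Tp}\bm H_i\bm z_{k-i}$, where $\bm H$ is the convolution of $\bm W^v$ and $\bm G$. Since $g\gamma\le\sqrt\chi$, \eqref{eq:ls2} gives
\begin{equation}\label{eq:H}
\textstyle\gamma\sum_i\norm{\bm H_i}\lesssim\sqrt{\chi\delta/n_z}\le\vartheta .
\end{equation}

\textit{Step 1: the OCP in terms of the true system.} As $\bm F$ is invertible, every continuation of the past inputs and outputs is a trajectory of \eqref{eq:sys} for unique innovations. It satisfies \eqref{eq:ocpdyn} if and only if these innovations equal the corresponding $\bm\eta$. Let $\bm z_\f$, $\bm\nu_\f$, and $\bm e_\f$ stack its signals over the horizon. By \eqref{eq:eta}, the feasible continuations are exactly the solutions of
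\begin{equation}\label{eq:feas}
\bm z_\f=\mathcal O\bm x_k+\mathcal N\bm\nu_\f+\mathcal Z\bm e_\f,\qquad\bm e_\f=\bm r_k+\mathcal W\bm e_\f+\mathcal H\bm z_\f .
\end{equation}
Here, $\mathcal O$ stacks the $\bm C_K\AK^l$, and $\mathcal N,\mathcal Z,\mathcal W,\mathcal H$ are the lower triangular block Toeplitz matrices of $\bm N,\bm Z,\bm W^e,\bm H$, with $\bm W_0^e\coloneqq\bm0$. The blocks of $\bm r_k$ are
\begin{equation}\label{eq:r}
\bm r_{l,k}=\bm W^s\bm s_{k+l-p}+\sum_{j>l}\bm W_j^e\bm e_{k+l-j}+\sum_{i>l}\bm H_i\bm z_{k+l-i},\qquad0\le l<\Tf .
\end{equation}
They do not depend on the continuation, since $l<p$.

We have $\norm{\mathcal O\bm x}\le\norm{\bm x}_{\bm P}$, $\norm{\mathcal N}\le1$, and $\norm{\mathcal Z}\le8\gamma$. By \eqref{eq:ls1} and \eqref{eq:small}, each block row of $\mathcal W$ has norm at most $1/(2\sqrt{\Tf})$, so $\norm{\mathcal W}\le1/2$. Let $\mathcal D\coloneqq\mathcal Z(\bm I-\mathcal W)^{-1}\mathcal H$. By \eqref{eq:H}, $\norm{\mathcal D}\lesssim\vartheta$, and in particular $\norm{\mathcal D}\le1/2$. Thus, the OCP minimizes the norm of
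\[
\bm z_\f=(\bm I-\mathcal D)^{-1}\big(\mathcal O\bm x_k+\mathcal N\bm\nu_\f+\mathcal Z(\bm I-\mathcal W)^{-1}\bm r_k\big)
\]
over all $\bm\nu_\f$.

\textit{Step 2: the applied input.} Consider the minimizer, and let $\psi_k\coloneqq\norm{\bm x_k}_{\bm P}+\gamma\norm{\bm r_k}$. Comparison with $\bm\nu_\f=\bm0$ gives $\norm{\bm z_\f}\lesssim\psi_k$. Then \eqref{eq:feas} gives $\gamma\norm{\bm e_\f}\lesssim\psi_k$ and $\norm{\mathcal N\bm\nu_\f}\lesssim\psi_k$. The optimality condition $\mathcal N^\top(\bm I-\mathcal D)^{-\top}\bm z_\f=\bm0$ implies
\[
\norm{\mathcal N^\top\bm z_\f}\le2\norm{\mathcal D}\norm{\bm z_\f}\lesssim\vartheta\psi_k .
\]
The terminal state of the continuation is the sum of the responses to $\bm x_k$, $\bm\nu_\f$, and $\bm e_\f$. Their $\bm P$-norms are at most $\norm{\bm x_k}_{\bm P}$, $\sqrt\beta\norm{\mathcal N\bm\nu_\f}$, and $8\gamma\norm{\bm e_\f}$, respectively. The second bound is Def.~\ref{def:tau}. The third holds because the squared $\bm P$-norm is the energy of the response after the horizon. So the terminal state has $\bm P$-norm $\lesssim\sqrt\beta\,\psi_k$.

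Let $\mathcal G\coloneqq[\bm\Gamma_0\ \cdots\ \bm\Gamma_{\Tf-1}]$ and $\tilde{\mathcal G}\coloneqq\mathcal G(\bm I-\mathcal W)^{-1}$, with blocks $\tilde{\bm\Gamma}_l$. The bound on the block rows of $\mathcal W$ gives $\sqrt{\Tf}\normF{\tilde{\mathcal G}\mathcal W}\le\frac12\sum_l\normF{\tilde{\bm\Gamma}_l}$. From $\tilde{\mathcal G}=\mathcal G+\tilde{\mathcal G}\mathcal W$ and Lem.~\ref{lem:decay} and~\ref{lem:preview}, we conclude
\begin{equation}\label{eq:Gtilde}
\textstyle\sum_l\normF{\tilde{\bm\Gamma}_l}\le2\sum_l\normF{\bm\Gamma_l}\le16\gamma .
\end{equation}
Now apply \eqref{eq:preview} with $t=\Tf$ to the continuation. Its first term is the first block of $\mathcal N^\top\bm z_\f$, and its second term is $-\tilde{\mathcal G}(\bm r_k+\mathcal H\bm z_\f)$. By \eqref{eq:small}, \eqref{eq:H}, and \eqref{eq:Gtilde}, the applied input therefore satisfies
\begin{equation}\label{eq:key}
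\norm{\bm\nu_k+\tilde{\mathcal G}\bm r_k}\lesssim\vartheta\big(\norm{\bm x_k}_{\bm P}+\gamma\norm{\bm r_k}\big).
\end{equation}

\textit{Step 3: closed-loop signals.} Start the closed loop at rest and apply the impulse $\bm e_0=\bm I$. All signals are now matrices whose columns are trajectories, and $\bm\nu_0=\bm0$. Fix $t$, and let
\[
V^2\coloneqq\textstyle\sum_{k\le t}\normF{\bm\nu_k}^2,\qquad\Upsilon\coloneqq1+V/\sqrt{J^*}.
\]
Set $\bm\nu_k=\bm0$ for $k>t$. This leaves all signals up to time $t$ unchanged.

By \eqref{eq:iso}, $\norm{\bm z}_2^2=J^*+V^2$. For $k\ge1$, the free response from $\bm x_k$ equals $\bm z$ minus the response to $\bm\nu_k,\bm\nu_{k+1},\dots$. Hence, Lem.~\ref{lem:decay} gives
\[
\normF{\bm P^{1/2}\bm x_k}^2\le2\sum_{j<m}\normF{\bm C_K\AK^j\bm x_k}^2\le4\sum_{j<m}\big(\normF{\bm z_{k+j}}^2+\normF{\bm\nu_{k+j}}^2\big).
\]
Summing over $k$, we obtain $\norm{\bm P^{1/2}\bm x}_2\lesssim\gamma\Upsilon$.

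Next, we bound the state term in \eqref{eq:r}. For a unit vector $\bm\varphi$, write
\[
\bm\varphi^\top\bm W^s\bm s=\bm f^e+\bm f^\nu*\bm\nu,
\]
where the row vector sequences $\bm f^e$ and $\bm f^\nu$ are the impulse responses of the optimal loop. Both are regulator responses, because $\ell\le n_x$. On the other hand, \eqref{eq:loop} holds in the optimal loop too. So their first $m$ terms arise by convolving $(\bm\varphi^\top\bm W^s\bm A_0^j\bm B_0)_{j<m}$ with the impulse response from $\bm e$ or $\bm\nu$ to $\bm\omega$, delayed by one step. The former sequence has energy $\lesssim\delta$ by \eqref{eq:ls1}. The latter systems have $\mathcal H_\infty$ norms at most $1+8g\gamma\lesssim\sqrt\chi$ and $g$, respectively. By Lem.~\ref{lem:decay}, the first $m$ terms carry at least half of the energy, and so
\[
\norm{\bm f^e}_2\lesssim\sqrt{\chi\delta},\qquad\textstyle\sum_k\norm{\bm f_k^\nu}\le8\sqrt\tau\norm{\bm f^\nu}_2\lesssim g\sqrt{\tau\delta}\le\sqrt{\chi\delta/J^*}.
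\]
Thus, $\norm{\bm\varphi^\top\bm W^s\bm s}_2\lesssim\sqrt{\chi\delta}\,\Upsilon$. After multiplication by $\bm\varphi^\top$, the other two terms in \eqref{eq:r} obey the same bound, by \eqref{eq:ls1} and \eqref{eq:H}. Therefore,
\[
\norm{\bm\varphi^\top\bm r_{l,\cdot}}_2\lesssim\sqrt{\chi\delta}\,\Upsilon\qquad\text{for all $l$ and all unit $\bm\varphi$.}
\]
Applying this to each row of $\tilde{\bm\Gamma}_l$ and of $\bm I$, and using \eqref{eq:Gtilde} and \eqref{eq:small}, we find
\[
\norm{\tilde{\mathcal G}\bm r}_2\lesssim\gamma\sqrt{\chi\delta}\,\Upsilon,\qquad\norm{\bm r}_2\lesssim\sqrt{\Tf n_z\chi\delta}\,\Upsilon\le\sqrt{n_z}\,\Upsilon .
\]

\textit{Step 4: small gain.} Inserting these bounds into \eqref{eq:key} for $k\le t$ yields
\[
V\lesssim\gamma\big(\sqrt{\chi\delta}+\vartheta\sqrt{n_z}\big)\Upsilon\le2\sqrt{\eps/c_0}\,\big(\sqrt{J^*}+V\big).
\]
For large $c_0$, this gives $V\le\frac12\sqrt\eps(\sqrt{J^*}+V)$, and hence $V^2\le\eps J^*$ for every $t$.

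To prove stability, let $\bm e=\bm0$ and take any initial pair $(\bm x_0,\bm\xi_0)$. For $k\ge\Tp$, the window belongs to a trajectory of \eqref{eq:sys}, so \eqref{eq:key} holds. Each signal is the sum of a decaying free response of the optimal loop and the response to $\bm\nu$ from rest. For the latter, the estimates of Step~3 hold with $\Upsilon$ replaced by $V/\sqrt{J^*}$. Hence, $V\le V_0+V/2$ with a finite $V_0$ that does not depend on $t$. So $\bm\nu$ is square-summable, and $(\bm x_k,\bm\xi_k)\to\bm0$. The closed loop is linear and time-invariant, and therefore exponentially stable.

Finally, its cost is the energy of the impulse response from Step~3, that is, $J(\hat{\bm K})=J^*+\norm{\bm\nu}_2^2\le(1+\eps)J^*$.

\end{document}
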